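# Linkability of Multi-tier Locally Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tier mechanisms correlate the reports that a user sends to different analysts, so that collusion reveals little more about the user's value. We ask whether this correlation lets the analysts recognize which reports came from the same user. For the multi-tier Subset mechanism of Wang et al., one query over 128 categories lets two analysts link over 72% of a million pseudonymous users. We then determine how much linking is unavoidable. For $d$ categories, every list of budgets up to $\ln d$, and every utility factor $\alpha\ge15$, we find the least possible linkage in large populations under advanced collusion resistance, up to an absolute constant. A new mechanism with $(\lceil\log_2d\rceil+1)$-bit reports attains it. We also show that basic collusion resistance allows far less linking. With $m$ equal budgets, constant linkage costs a factor $\Omega(d)^{m-1}$ in error under the advanced property, and at most $15m$ under the basic one.

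## 1 Introduction

Several services on one device often collect the same attribute under local differential privacy (LDP), each with its own budget and its own pseudonym for the user. The device can answer them in two ways.

- *Independent release* uses fresh noise for each service. Reports with small budgets are then hard to match, but the privacy losses add up.
- *Multi-tier release*, as developed by Wang et al. [1], derives each report from a more accurate one. A coalition then learns no more than its most trusted member, and every error is within a constant factor of optimal.

The second guarantee concerns the user's value. It does not stop the shared noise from acting as an identifier. Two services that match their reports can join everything else they store under the two pseudonyms. A similar concern is known for memoized noise at a single privacy level [2, 3]. We therefore ask: **how linkable must the tiers of an accurate, collusion-resistant release be?**

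We measure *linkage* by the expected number of users that two analysts match correctly. Blind guessing has linkage $1$, and raw values from $d$ categories have linkage at most $d$. We obtain four results.

- *An attack.* The linkage of the multi-tier Subset mechanism can be exponential in $d$, far above that of the raw values.
- *Lower bounds for all mechanisms.* If two analysts with the same budget both have optimal error, collusion resistance forces linkage at least $d-1$ as the population grows, however small the budget is. Our bounds cover unequal budgets, suboptimal errors and finite populations.
- *The optimum for every budget list.* Let $\varphi_i$ be the information available at budget $\epsilon_i$, defined in (2), and let errors be at most $\alpha$ times optimal. Under advanced collusion resistance, the least linkage is
$$\Theta\Big(1+d\,\max_{i<j}\Big(\frac{\varphi_j}{\alpha\varphi_i}\Big)^{1/(j-i)}\Big).$$
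This holds for $\ln d\ge\epsilon_1\ge\dots\ge\epsilon_m$, $\alpha\ge15$ and $n\ge\alpha d$ users.
- *A separation of the two privacy properties of [1].* Under basic collusion resistance with $m$ equal budgets, $2\alpha\le m\le d^{O(1)}$, the optimum drops to $\Theta(1+\min\{n,d\}/\alpha^2)$.

Sections 2 and 3 set up the problem. Section 4 gives the attacks, Section 5 the mechanisms, and Section 6 a numerical example. Section 7 discusses earlier work and Section 8 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Notations.** Throughout, $d\ge3$ and $D=d-1$. We write $[d]=\{1,\dots,d\}$, and $e_x\in\mathbb R^d$ for the one-hot vector of $x$.

**Definition 2.1 ($\epsilon$-LDP).** A report $r$ is $\epsilon$-LDP if $\Pr[r=y\mid x]\le e^\epsilon\Pr[r=y\mid x']$ for all $y,x,x'$.

**Base mechanism.** The Subset mechanism [5, 6] outputs a $k$-subset of $[d]$, with weight $e^\epsilon$ on sets containing $x$ and weight $1$ on the others. With $s=e^\epsilon-1$, its unbiased estimator of $e_x$ has mean squared error
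$$V(\epsilon,k)=\frac{D\,[\,k(k-1)s^2+2kDs+dD\,]}{s^2\,k(d-k)}.\tag{1}$$
The minimum over $k$ is
$$V^*(\epsilon)=\frac Dd\Big(\frac{D}{\varphi(\epsilon)}-1\Big),\qquad\text{where}\quad \varphi(\epsilon)=\max_{1\le k\le D}\frac{k(d-k)s^2}{(d+ks)^2}.\tag{2}$$
No unbiased $\epsilon$-LDP scheme has smaller worst-case error (see [7]; Appendix C includes a proof). The function $\varphi$ is increasing, and tends to $\sinh^2(\epsilon/2)$ as $d\to\infty$.

## 3 Problem Formulation

There are $m\ge2$ analysts with budget list $L=(\epsilon_1\ge\dots\ge\epsilon_m>0)$. Put $\varphi_i=\varphi(\epsilon_i)$. A mechanism maps a user's value $x\in[d]$ to reports $r_1,\dots,r_m$ in arbitrary finite sets, and $r_i$ must be $\epsilon_i$-LDP. Any seed needed to decode a report is part of that report. Users run the mechanism independently. The first two definitions follow [1].

**Privacy objectives.**

**Definition 3.1 (Collusion resistance).** The *basic* property holds if $r_S=(r_i)_{i\in S}$ is $(\max_{i\in S}\epsilon_i)$-LDP for every $S\subseteq[m]$. The *advanced* property holds if, for all $S,x,x'$ and every divergence $\mathsf D$ satisfying the data processing inequality,
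$$\mathsf D\big(r_S(x)\,\|\,r_S(x')\big)\le\max_{i\in S}\mathsf D\big(r_i(x)\,\|\,r_i(x')\big).$$

The advanced property implies the basic one.

**Utility objectives.**

**Definition 3.2 ($\alpha$-utility-match).** For $\alpha\ge1$, this property holds on $L$ if each analyst has an estimator $\hat x_i(r_i)$ with $\mathbb E\hat x_i=e_x$ and $\mathbb E\|\hat x_i-e_x\|_2^2\le\alpha V^*(\epsilon_i)$ for all $x$.

**Linkage objectives.** We use the random-user experiment of Carey et al. [4].

**Definition 3.3 (Linkage).** Let $n$ users hold independent uniform values. An attacker sees one user's report $r_i$ and all $n$ reports of analyst $j$ in random order, and must pick the one from that user. Let $\Lambda_{ij}(n)$ be $n$ times the best success probability, and let $\Lambda(n)=\max_{i\ne j}\Lambda_{ij}(n)$.

**Remark 3.1.** $\Lambda_{ij}(n)$ is the expected number of users linked when each is attacked in turn. It is also the factor by which the attack beats guessing.

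## 4 Linking Attacks on Multi-tier Mechanisms

### 4.1 The Multi-tier Subset Mechanism

The mechanism of [1] builds a template of each size $k<d/2$, distributed as a Subset output with budget $\ln(d/k-1)$. To obtain the next template, it adds a uniform new element (*Expansion*), then either keeps the set or replaces it by a uniform one (*Rescale*). Templates are therefore often nested.

**Proposition 4.1.** If analysts $i$ and $j$ receive the templates of sizes $k\le k'<d/2$, then
$$\frac{\Lambda_{ij}(n)}{n}\ge\frac{(d-2k')(d-k)}{(d-2k)(d-k')}\,\big(1-n(k'/d)^k\big).$$

For fixed budgets, $k$ and $k'$ are proportional to $d$. A constant fraction of $e^{\Omega(d)}$ users can then be linked.

### 4.2 A Framework via Posterior Scores

A general attack assigns each pair of reports a score, and picks a candidate with probability proportional to the squared score.

**Lemma 4.2 (Bounds on linkage).** The following hold for both $\Lambda_{ij}(n)$ and $\Lambda_{ji}(n)$.

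(a) Let $|Z(r_i,r_j)|\le B$. Suppose $\mathbb EZ\ge\tau>0$ for reports of one user, and $\mathbb EZ^2\le\sigma^2$ for reports of two different users. Then the linkage is at least $n\tau^2/(B\tau+n\sigma^2)$.

(b) If $\Pr[r_i=y,r_j=y']\le K\Pr[r_i=y]\Pr[r_j=y']$ for all $y,y'$, then the linkage is at most $K$.

Our scores compare posteriors. Let $\mathcal H$ be the $D$-dimensional space of mean-zero functions on $[d]$, with $\langle f,g\rangle=\frac1d\sum_zf(z)g(z)$. For a uniform value $X$, define
$$u_S(z)=d\Pr[X=z\mid r_S]-1,\qquad u_i=u_{\{i\}},\qquad F_i=\mathbb E[u_i\otimes u_i].$$
The operator $F_i$ on $\mathcal H$ is the information matrix used in LDP lower bounds (see, e.g., [8]). Privacy bounds its trace, and utility forces it to be spread over all $D$ directions.

**Lemma 4.3 (Properties of posteriors).**

(a) If $r_S$ is $\epsilon$-LDP, then $\|u_S\|^2\le\varphi(\epsilon)$ for every outcome.

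(b) Under $\alpha$-utility-match, $F_i$ is invertible and $\operatorname{tr}F_i^{-1}\le\alpha D^2/\varphi_i$.

### 4.3 Lower Bounds

Define
$$\Gamma(L,\alpha)=\max_{i<j}\Big(\frac{\varphi_j}{\alpha\varphi_i}\Big)^{1/(j-i)}.$$

**Theorem 4.4 (Linkage under the advanced property).** Every mechanism with advanced collusion resistance and $\alpha$-utility-match satisfies, for all $n$ and all $i<j$,
$$\Lambda_{ij}(n)\ge\frac D2\cdot\frac{\varphi_j}{\alpha\varphi_i}\cdot\frac n{n+\alpha D},\qquad \Lambda(n)\ge\frac D2\cdot\Gamma(L,\alpha)\cdot\frac n{n+\alpha D}.$$

**Theorem 4.5 (Linkage under the basic property).** Consider a mechanism with basic collusion resistance and $\alpha$-utility-match. Let $S$ be a set of $k$ analysts, and suppose $k>\kappa\ge\alpha\max_{i,j\in S}\varphi_i/\varphi_j$. Then some distinct $i,j\in S$ have
$$\Lambda_{ij}(n)\ge\Big(\frac{k/\kappa-1}{k-1}\Big)^2\frac{nD}{n+4D}.$$
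For $k\ge2\kappa$, this is at least $\min\{n,D\}/(20\kappa^2)$.

**Remark 4.1.** With equal budgets and $\alpha=\kappa=1$, the bound tends to $d-1$. This is sharp to within $1$. For suitable $(d,\epsilon)$, symmetric block designs give optimal mechanisms with $d$ equally likely outputs [7], and sharing one such output has linkage at most $d$.

**Remark 4.2.** The attacks do not rely on differences between users' values. They work for arbitrary fixed values, even identical ones, and lose at most a factor $e^{2\epsilon_1}$ (Appendix B).

## 5 Multi-tier Mechanisms with Optimal Linkage

### 5.1 Multi-tier Hadamard Mechanism

To match Theorem 4.4, linkage must halve whenever the error doubles. Rescale does not achieve this, because a report that it keeps is fully recognizable. We instead refresh one bit of the report for each doubling of the error.

Let $N=2^h$ be the least power of two with $N\ge d$. Relabel the values as $0,\dots,d-1$, with binary digits $x_1,\dots,x_h$, most significant first. A state $y=(a,b)$ consists of a *register* $a\in\mathbb F_2^h$ and a bit $b\in\mathbb F_2$. The initial state $y_0$ is $(x,0)$ with probability $1/2$, and is uniform otherwise.

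**Fold operator.** At position $p$, draw a uniform bit $w$ and set
$$b\leftarrow b+wa_p,\qquad\text{then}\quad a_p\leftarrow w.$$
This moves one explicit digit of $x$ into a random parity. The resulting states are versions of the block and recursive Hadamard responses [9, 10].

**Bend operator.** At distinct positions $p,p'$, draw independent uniform bits $w,w'$ and set
$$a_p\leftarrow a_p+w',\qquad a_{p'}\leftarrow a_{p'}+w,\qquad b\leftarrow b+ww'.$$
This adds the term $x_px_{p'}$ to the reported parity and halves its bias, without access to $x$. It works because $x_px_{p'}$ is a bent function [11].

We apply Fold at positions $1,\dots,h$. We then apply Bend repeatedly, taking positions two at a time from the cyclic sequence $1,\dots,h,1,\dots$. Let $y_t$ be the state after $t$ positions have been visited. The possible indices $t=0,1,\dots,h,h+2,h+4,\dots$ are called *stages*. Put
$$s_t=\frac{2N}{2^t}\ \ (t\le h),\qquad s_{h+2l}=\frac2{2^{l+1}-1},\qquad M_t=4\Big\lceil\frac{2^td}N\Big\rceil.$$

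**Lemma 5.1 (Properties of the stages).**

(a) $y_t$ is $\ln(1+s_t)$-LDP. For every $x$, each state has probability at least $1/(4N)$.

(b) $y_t$ has an unbiased estimator $\hat x$ with $\|\hat x\|_2^2\le M_t$, which changes sign when $b$ is flipped.

(c) For $t\le t'$, the difference between the registers of $y_{t'}$ and $y_t$ is independent of $y_t$. It is uniform on a subspace of dimension $\min\{h,t'-t\}$.

(d) For $\epsilon\le\ln d$, let $t(\epsilon)$ be the first stage with $s_t\le e^\epsilon-1$. Then $D^2/(d\varphi(\epsilon))\le M_{t(\epsilon)}\le15V^*(\epsilon)$.

The stages serve as templates in the sense of [1]. Any slack in $\alpha$ is spent on moving the analysts apart.

> **Algorithm 1: Multi-tier Hadamard mechanism**
>
> **Input:** value $x$; list $L$ with $\epsilon_1\le\ln d$; factor $\alpha\ge15$.
>
> 1. Set $t_i^*=t(\epsilon_i)$ and $J=\lfloor\log_2(\alpha/15)\rfloor$.
> 2. Set $\delta=\min_{i<j}(t_j^*-t_i^*+J)/(j-i)$.
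> 3. Set $\theta_j=\max_{i\le j}\,(t_i^*+(j-i)\delta)$, and let $t_j$ be the last stage not exceeding $\theta_j$.
> 4. Generate one chain of states and return $r_j=y_{t_j}$ for $j\in[m]$.

**Theorem 5.2 (Optimal linkage for every budget list).** Let $\epsilon_1\le\ln d$ and $\alpha\ge15$. Algorithm 1 has advanced collusion resistance and $\alpha$-utility-match, and satisfies $\Lambda(n)=O(1+d\,\Gamma(L,\alpha))$ for all $n$. Hence, for $n\ge\alpha d$, the least linkage of any mechanism with these two properties is
$$\Theta\big(1+d\,\Gamma(L,\alpha)\big),$$
with absolute constants. For $\alpha=15$, the algorithm also attains $\Lambda_{ij}(n)=O(1+d\varphi_j/\varphi_i)$ for all pairs $i<j$ at once.

With equal budgets, $\Gamma=\alpha^{-1/(m-1)}$. Constant linkage in large populations thus requires $\alpha=\Omega(d)^{m-1}$.

### 5.2 Improving Linkage under the Basic Property

The basic property survives if each report is degraded separately. We use two such operators.

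**Erase operator.** Keep the report with probability $15/\alpha$, and output $\bot$ otherwise.

**Pad operator.** Assign analyst $i$ a subspace $W_i\subseteq\mathbb F_2^h$. Replace the state $(a,b)$ by the unordered set $\{(a',b_{a'}):a'\in a+W_i\}$, where $b_a=b$ and the other bits are fresh and uniform.

Padding multiplies the error bound by $|W_i|$. If the subspaces barely intersect, it divides the linkage bound by about $|W_i|^2$.

**Theorem 5.3 (Optimal linkage under the basic property).** Let $\epsilon_1\le\ln d$, $\alpha\ge15$ and $m\le d^C$. Let $\Lambda^*$ be the least $\Lambda(n)$ among mechanisms with basic collusion resistance and $\alpha$-utility-match. Then, with a constant depending only on $C$,
$$\Lambda^*=O\big(1+\min\{n,d\}/\alpha^2\big).\tag{3}$$

(a) Suppose all budgets are equal. Then (3) is tight for $\alpha\le m/2$, and $\Lambda^*\le2$ for $\alpha\ge15m$.

(b) Suppose $\epsilon_1\le1$, and let $k$ be the largest number of budgets in one band $(2^{-l-1},2^{-l}]$, $l=0,1,\dots$. Then (3) is tight for $\alpha\le k/16$, and $\Lambda^*\le2$ for $\alpha\ge600k$.

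The two bounds $\Lambda^*\le2$ do not need $m\le d^C$.

For example, take $\epsilon_i=2^{-i}$, $\alpha=600$ and $n\ge600d$. The basic property allows linkage $2$, whereas the advanced property forces $\Omega(d)$.

## 6 Numerical Example

We take a setting from the experiments of [1]: $d=128$ and twenty budgets $4.0,3.8,\dots,0.2$. The table concerns the analysts with budgets $2$ and $1$, for $n=10^6$. Its entries are computed from the formulas in this paper, without simulation.

| Mechanism | Collusion resistance | Error at $\epsilon=2$ | Error at $\epsilon=1$ | Users linked |
|---|---|---|---|---|
| Independent Subset | none | 90 | 463 | $\le e$ |
| Subset for one random analyst | basic | 1824 | 9281 | $\le2$ |
| Multi-tier Subset, first version in [1] | advanced | 97 | 487 | $\ge726{,}000$ |
| Algorithm 1, $\alpha=15$ | advanced | 255 | 2047 | $\le64$ |

The third row uses templates $16$ and $35$, and the fourth uses stages $6$ and $9$. Compared with the multi-tier Subset mechanism, Algorithm 1 has 2.6 and 4.2 times the error, and over ten thousand times less linkage.

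## 7 Related Works

**Multi-tier release.** Correlated releases are known for randomized response [13], Laplace noise [14] and wider classes of additive noise [15]. Wang et al. [1] give the closest mechanisms. The privacy and utility objectives and the template method used here are theirs. These works bound what a coalition learns about the data.

**Tracking and re-identification.** RAPPOR [2] adds a second layer of noise to limit tracking through a memoized value. Naor and Vexler [3] formalize tracking caused by a privacy mechanism, and analyze particular schemes for repeated reports. Theirs is the closest earlier question, and repeated reports correspond to our equal-budget lists. Carey et al. [4] and Murakami and Takahashi [16] bound re-identification for LDP reports with fresh noise. Liu and Li [17] study de-anonymization across uncoordinated silos and argue for coordination. We know of no published matching bounds on linkage in terms of the domain size, the utility factor or unequal budgets.

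**Report length.** Unbiased estimation needs at least $d$ possible reports (see [7], and [18] for related communication bounds). That fact concerns one report. Theorems 4.4 and 4.5 bound how much two reports must have in common.

## 8 Conclusion

Collusion resistance and accuracy together force a user's reports to be linkable. We determined the least linkage under the advanced property for every list of budgets up to $\ln d$, and attained it with the Fold and Bend operators. The basic property permits much less linkage, so the stronger protection of the user's value can leave the user's identity more exposed.

## A Proof of Proposition 4.1

Each Rescale keeps its input with the probability $\beta$ that gives the next template its stated budget. (The expression printed for $\beta$ in [1] equals the odds $\beta/(1-\beta)$ required by their Rescale lemma. We follow the lemma.)

Call $\Pr[x\in r]-|r|/d$ the bias of a set $r$. The template of size $l$ contains $x$ with probability $1/2$, so its bias is $(d-2l)/(2d)$. Expansion from size $l$ multiplies the bias by $(d-l-1)/(d-l)$, and Rescale multiplies it by $\beta$. The product of the $\beta$'s between sizes $k$ and $k'$ is therefore
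$$\frac{d-2k'}{d-2k}\cdot\frac{d-k}{d-k'}.$$
With at least this probability, $r_i\subseteq r_j$.

Another user's report is an independent uniform $k'$-set. It contains $r_i$ with probability $\binom{k'}k/\binom dk\le(k'/d)^k$. The attacker picks a set containing $r_i$, and a union bound finishes the proof. ∎

## B Proof of Lemma 4.2

(a) Let $Z$ be the true candidate's score, and let $T$ be the sum of the other squared scores, so $\mathbb ET\le n\sigma^2$. The attack succeeds with probability at least $\mathbb E[Z^2/(Z^2+T)]$, where $0/0=0$. Put $\mu=\mathbb E|Z|\ge\tau$. By Cauchy–Schwarz,
$$\mathbb E\frac{Z^2}{Z^2+T}\ge\frac{\mu^2}{\mathbb EZ^2+\mathbb ET}\ge\frac{\mu^2}{B\mu+n\sigma^2}.$$
The last expression increases with $\mu$.

(b) Write $P$ for the laws of the reports. The probability of the view $(y;y'_1,\dots,y'_n)$ with true position $l$ is
$$\frac1nP(y,y'_l)\prod_{o\ne l}P(y'_o)\le\frac KnP(y)\prod_oP(y'_o).$$
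Sum over views, with $l$ equal to the attacker's guess. ∎

For Remark 4.2, fixing a user's value changes each probability for that user's reports by a factor in $[e^{-\epsilon_1},e^{\epsilon_1}]$. In (a), replacing the target's law by the uniform-value law costs one factor $e^{\epsilon_1}$. The bound on $\mathbb ET$ grows by at most another.

## C Proof of Lemma 4.3

(a) The function $1+u_S$ is a vector of $[1,e^\epsilon]^d$ rescaled to mean $1$. It is thus a convex combination of rescaled vertices of this cube. A rescaled vertex with $k$ large entries has variance $k(d-k)s^2/(d+ks)^2\le\varphi(\epsilon)$. The squared norm is convex, which proves the claim.

(b) Let $f_1,\dots,f_D$ be an orthonormal eigenbasis of $F_i$, with eigenvalues $\lambda_l$. Put $\xi_l=\sum_z\hat x_i(z)f_l(z)$. Unbiasedness gives $\mathbb E[\xi_l\mid X]=f_l(X)$. Also $\mathbb E[f_l(X)\mid r_i]=\langle f_l,u_i\rangle$. Hence
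$$1=\mathbb E[\xi_lf_l(X)]=\mathbb E[\xi_l\langle f_l,u_i\rangle]\le(\lambda_l\,\mathbb E\xi_l^2)^{1/2}.$$
We have $\mathbb E\xi_l^2=1+\mathbb E(\xi_l-f_l(X))^2$, and the vectors $f_l/\sqrt d$ are orthonormal in the Euclidean inner product. Therefore
$$\operatorname{tr}F_i^{-1}\le\sum_l\mathbb E\xi_l^2\le D+d\,\mathbb E\|\hat x_i-e_X\|_2^2.\tag{4}$$
By (2), this is at most $D+\alpha D(D/\varphi_i-1)\le\alpha D^2/\varphi_i$. ∎

Part (a) gives $\operatorname{tr}F_i\le\varphi_i$, so $\operatorname{tr}F_i^{-1}\ge D^2/\varphi_i$. With (4), this also proves the optimality of $V^*$.

## D Proof of Theorem 4.4

**Step 1: any two reports are ordered.** Fix analysts $a\ne b$. Write $x\sim_ax'$ if the conditional law of $r_b$ given $r_a$ is the same under $x$ and $x'$. This is an equivalence relation, since LDP makes the support of $r_a$ independent of $x$. Define $\sim_b$ symmetrically.

Apply the advanced property to the Kullback–Leibler divergence, which is finite for each single report. By the chain rule, every pair of values satisfies $x\sim_ax'$ or $x\sim_bx'$.

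Suppose $\sim_a$ has several classes. Values in different classes are then $\sim_b$-related. Two values in one class are both $\sim_b$-related to a value outside it, and hence to each other. So one of the two relations has a single class. After renaming, $X\to r_a\to r_b$ is a Markov chain.

**Step 2: a score for an ordered pair.** The Markov property gives $u_b=\mathbb E[u_a\mid r_b]$. Consequently
$$\mathbb E[u_a\otimes u_b]=F_b\preceq F_a,\qquad\|u_b\|^2\le\varphi_a.$$
Put $c=\varphi_a/(\alpha D)$, $A=(F_a+cI)^{-1}$ and $Z=\langle u_a,Au_b\rangle$. Then $|Z|\le\varphi_a/c=\alpha D$. For one user, $\mathbb EZ=\operatorname{tr}(AF_b)=:\tau$. For two different users,
$$\mathbb EZ^2=\operatorname{tr}(AF_aAF_b)\le\tau,$$
because $AF_aA\preceq A$. By Lemma 4.2(a), the linkage in either direction is at least $\tau n/(n+\alpha D)$.

Let $g_i=(\det F_i)^{1/D}$. By Lemma 4.3(b), the mean of $c/\lambda$ over the eigenvalues of $F_a$ is at most $1$. The AM–GM inequality gives
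$$\det(F_a+cI)^{1/D}=g_a\prod_\lambda(1+c/\lambda)^{1/D}\le2g_a.$$
Applying AM–GM to $A^{1/2}F_bA^{1/2}$, and using $g_b\le g_a$, we obtain
$$\tau\ge\frac D2\cdot\frac{\min\{g_a,g_b\}}{\max\{g_a,g_b\}}.$$

**Step 3: choosing the pair.** A geometric mean lies between the harmonic and arithmetic means. Lemma 4.3 thus gives $\varphi_l/(\alpha D)\le g_l\le\varphi_l/D$. For $i<j$, all of $g_i,\dots,g_j$ therefore lie in $[\varphi_j/(\alpha D),\,\varphi_i/D]$.

Applying Step 2 to $\{i,j\}$ proves the first bound. When these $j-i+1$ numbers are sorted, two neighbours have smaller-to-larger ratio at least $(\varphi_j/(\alpha\varphi_i))^{1/(j-i)}$. Applying Step 2 to them proves the second. ∎

## E Proof of Theorem 4.5

Let $\varphi=\max_{i\in S}\varphi_i$, $c=\varphi/(\kappa D)$ and $v_i=c(F_i+cI)^{-1}u_i$. Then $\|v_i\|^2\le\varphi$. Since $(\lambda+c)^2\ge4\lambda c$, we also have $\mathbb E[v_i\otimes v_i]\preceq(c/4)I$. In particular $\mathbb E\|v_i\|^2\le\varphi/(4\kappa)$.

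By Lemma 4.3(b), the mean of $c/\lambda$ over the eigenvalues of $F_i$ is at most $1$. Using $\mathbb E[u_S\mid r_i]=u_i$ and Jensen's inequality,
$$\mathbb E\langle v_i,u_S\rangle=\mathbb E\langle v_i,u_i\rangle=\sum_\lambda\frac c{1+c/\lambda}\ge\frac{cD}2=\frac\varphi{2\kappa}.$$
Collusion resistance gives $\|u_S\|^2\le\varphi$. Cauchy–Schwarz then yields $\mathbb E\|\sum_{i\in S}v_i\|^2\ge k^2\varphi/(4\kappa^2)$. After subtracting the diagonal terms, some $i\ne j$ satisfy
$$\mathbb E\langle v_i,v_j\rangle\ge\frac{\varphi\rho}{4\kappa},\qquad\rho=\frac{k/\kappa-1}{k-1}.$$

Use the score $Z=\langle v_i,v_j\rangle$, with $B=\varphi$ and $\sigma^2=Dc^2/16=\varphi^2/(16\kappa^2D)$. Lemma 4.2(a) gives linkage at least $n\rho^2/(4\kappa\rho+n/D)$. The first claim follows from $\kappa\rho\le1$. For the second, $k\ge2\kappa$ implies $\rho\ge1/(2\kappa)$, and $nD/(n+4D)\ge\min\{n,D\}/5$. ∎

## F Proof of Lemma 5.1

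**Parts (a) and (b), $t\le h$.** Fold preserves the uniform law. Started from $(x,0)$, the state after $t$ folds is uniform on the $2^t$ states with
$$a_p=x_p\ \ (p>t),\qquad b=\sum_{p\le t}a_px_p.$$
Thus each state has probability $1/(4N)$ or $1/(4N)+2^{-t-1}$, which proves (a). Define
$$\hat x(z)=2\cdot\mathbf 1[z_p=a_p\text{ for all }p>t]\cdot(-1)^{b+\sum_{p\le t}a_pz_p}.$$
Its mean is $0$ from the uniform start and $2\cdot\mathbf 1[z=x]$ from the start $(x,0)$, so it is unbiased. At most $\lceil2^td/N\rceil$ values $z$ share given last $h-t$ digits. This proves (b).

**Parts (a) and (b), $t=h+2l$.** Let $Q_l(x)$ be the sum of the products $x_px_{p'}$ over the first $l$ bends, and put $\eta=b+a\cdot x+Q_l(x)$. We claim that $a$ is uniform and independent of $\eta$, and that $\mathbb E(-1)^\eta=2^{-l-1}$.

The previous case gives this for $l=0$. One bend adds to $\eta$ the bit
$$ww'+w'x_p+wx_{p'}+x_px_{p'}=(x_p+w)(x_{p'}+w').$$
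This bit is independent of $\eta$ and equals $1$ with probability $1/4$, so the bias halves. The old register is uniform and independent of $(\eta,w,w')$, and hence so is the new one. The claim follows by induction.

Each state therefore has probability $(1\pm2^{-l-1})/(2N)$, which proves (a). The estimator $\hat x(z)=2^{l+1}(-1)^{b+a\cdot z+Q_l(z)}$ is unbiased, since $a\cdot(x+z)$ is uniform for $z\ne x$. Its squared norm is $4^{l+1}d=M_t$.

**Part (c).** Each operator adds to the visited positions uniform bits that are independent of the past. Any $t'-t$ consecutive visits cover $\min\{h,t'-t\}$ positions.

**Part (d).** Let $t=t(\epsilon)$ and $s=e^\epsilon-1\le D$. The error at stage $t$ is at most $M_t-1$ and at least $V^*(\epsilon)$. With (2), this gives the lower bound. For the upper bound, (1) implies
$$V^*(\epsilon)\ge\frac{2D}s+\frac{4D^2}{ds^2}.\tag{5}$$

*Case 1: $s\ge2$.* Here $1\le t\le h$ and $s_t>s/2$. The integer $P=N/2^t$ therefore exceeds $s/4$, and
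$$M_t=4\lceil d/P\rceil\le4D/P+4\le20D/s\le10V^*(\epsilon).$$

*Case 2: $s<2$.* Here $t=h+2l$ with $l\ge1$. Minimality gives $2^l<1+2/s$, so $M_t\le4d(s+2)^2/s^2$. By (5) and $D\ge2d/3$,
$$\frac{M_t}{V^*(\epsilon)}\le\frac{9(s+2)^2}{3s+4}\le15\qquad(0<s<2).\qquad∎$$

## G Proof of Theorem 5.2

The definition of $\delta$ gives $\delta\ge0$, $t_j^*\le\theta_j\le t_j^*+J$ and $\theta_{j+1}\ge\theta_j+\delta$. Consecutive stages differ by at most $2$. Hence the $t_j$ are nondecreasing, and
$$t_j^*\le t_j\le t_j^*+J,\qquad t_j-t_i\ge\delta-2\quad(i<j).$$

**Privacy.** Each $r_j$ is $\epsilon_j$-LDP by Lemma 5.1(a), since $s_t$ is decreasing. The operators never read $x$, so $r_S$ is a post-processing of $r_{\min S}$. This gives the advanced property.

**Utility.** The error of analyst $j$ is at most $M_{t_j}\le2^JM_{t_j^*}\le\alpha V^*(\epsilon_j)$.

**Linkage.** Let $i<j$. By Lemma 5.1(c), each value of $r_j$ has conditional probability at most $2^{-\min\{h,t_j-t_i\}}$ given $r_i$. Its unconditional probability is at least $1/(4N)$. Lemma 4.2(b) gives
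$$\Lambda_{ij}(n),\ \Lambda_{ji}(n)\le\max\{4,\ 4N\,2^{t_i-t_j}\}.\tag{6}$$
Since $2^td/N>1/2$, we have $4\cdot2^td/N\le M_t\le8\cdot2^td/N$. Lemma 5.1(d) and $V^*\le D^2/(d\varphi)$ then give
$$2^{t_i^*-t_j^*}\le2M_{t_i^*}/M_{t_j^*}\le30\,\varphi_j/\varphi_i.\tag{7}$$
Together with $2^{-J}\le30/\alpha$, this yields $2^{-\delta}\le900\,\Gamma(L,\alpha)$. As $N<2d$, (6) is $O(1+d\,\Gamma(L,\alpha))$. For $\alpha=15$ we have $t_j=t_j^*$, and (6) and (7) give the bound for each pair.

The matching lower bound follows from $\Lambda(n)\ge1$ and Theorem 4.4, which gives $\Lambda(n)\ge D\,\Gamma(L,\alpha)/4$ for $n\ge\alpha d$. ∎

## H Proof of Theorem 5.3

For (3), start from the reports $y_{t(\epsilon_i)}$ of one chain and degrade each independently. A coalition's view is a post-processing of its earliest state, so the basic property holds.

**Case 1: $n\le d$.** Apply Erase with $\beta=15/\alpha$. Estimate by $\hat x/\beta$ on a kept report and by $0$ on $\bot$. This is unbiased, with error at most $M_{t(\epsilon_i)}/\beta\le\alpha V^*(\epsilon_i)$.

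Both reports of the target survive with probability $\beta^2$. On pairs containing $\bot$, the joint law equals the product of the marginals. By the computation in Appendix B, these pairs contribute at most $1/n$ to the success probability. Thus $\Lambda(n)\le1+225n/\alpha^2$.

**Case 2: $n>d$.** We apply Pad with the subspace codes of [12]. Let $q$ be the largest power of two with $q\le\min\{\alpha/15,\sqrt N\}$. Let $\mathbb K$ be the field with $N/q$ elements, and let $U\subseteq\mathbb K$ be an $\mathbb F_2$-subspace of size $q$. Identify $\mathbb F_2^h$ linearly with $U\times\mathbb K$.

Put $\nu=\lceil\log_{N/q}m\rceil$. Since $N/q\ge\sqrt d$, we have $\nu-1\le2C$. Give the analysts distinct polynomials $\pi_i(v)=\sum_{l=0}^{\nu-1}\gamma_{il}v^{2^l}$ over $\mathbb K$, and set
$$W_i=\{(v,\pi_i(v)):v\in U\}.$$
Each $\pi_i$ is $\mathbb F_2$-linear, so $W_i$ is a subspace of size $q$. Counting roots of $\pi_i-\pi_j$ gives $|W_i\cap W_j|\le2^{\nu-1}\le4^C$.

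Analyst $i$ sums the estimators of the $q$ states received. The added terms have independent uniform signs by Lemma 5.1(b). The sum is thus unbiased, with error at most $qM_{t(\epsilon_i)}\le\alpha V^*(\epsilon_i)$.

By Lemma 5.1(a), every padded report has probability at least $q\,2^{1-q}/(4N)$. Under uniform $X$, every register value has probability at most $3/(2N)$. Indeed, the register is uniform for $t\ge h$, and for $t<h$ Appendix F bounds the probability by
$$\frac1{2N}+\frac{2^{-t-1}\lceil2^td/N\rceil}d\le\frac3{2N}.$$

Now fix two padded reports. By Lemma 5.1(c), we may condition on the difference of the two true registers without changing the law of the earlier one. At most $|W_i\cap W_j|$ values of that register are then compatible with both cosets. The added bits match with probability $4^{1-q}$. So the pair has probability at most $4^{1-q}\cdot4^C\cdot3/(2N)$, and Lemma 4.2(b) gives
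$$\Lambda(n)\le24\cdot4^C\,N/q^2=O(1+d/\alpha^2).$$

**Part (a).** Tightness is Theorem 4.5 with $\kappa=\alpha$, together with $\Lambda\ge1$.

For $\alpha\ge15m$, give $y_{t(\epsilon)}$ to one uniformly chosen analyst and $\bot$ to the others, and multiply the estimator by $m$. The error is at most $15mV^*(\epsilon)$. For two analysts, the ratio of the joint law to the product law is $m/(m-1)\le2$ when exactly one is served. It is at most $1$ when neither is.

**Part (b).** By (2), $\varphi/s^2$ decreases with $s$. Within one band, $\varphi$ thus varies by a factor of at most $(1+\sqrt e)^2<8$. Theorem 4.5 with $\kappa=8\alpha$ gives tightness.

For $\alpha\ge600k$, run the scheme of part (a) independently in each band $l$, with budget $2^{-l-2}$. A coalition whose top band is $l$ has privacy loss at most $\sum_{l'\ge l}2^{-l'-2}=2^{-l-1}$, which is below its largest budget.

By (1), $s^2V^*$ increases with $s$. For $\epsilon\le1$, quartering the budget therefore multiplies $V^*$ by at most $\big((e^\epsilon-1)/(e^{\epsilon/4}-1)\big)^2<40$. Each error is thus at most $600kV^*(\epsilon_i)$.

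Pairs within a band have linkage at most $2$, as in part (a). Reports in different bands are independent given $x$, and each is $\frac14$-LDP. Lemma 4.2(b) applies to them with $K=e^{1/4}<2$. ∎

## I Discussions

**Scope.** The lower bounds hold for all budgets and all $\alpha\ge1$. The mechanisms assume $\epsilon_1\le\ln d$ and $\alpha\ge15$, and their constants are not optimized. Their linkage guarantees concern the attack of Definition 3.3, with one target and two analysts.

**Remaining cases.** The best linkage for $\alpha$ close to $1$ and unequal budgets remains open. Under the basic property, (3) holds for all lists with budgets up to $\ln d$, but we have not determined the optimum when many budgets are both above $1$ and far apart.
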